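# A theta-function limit on the speed of systems consolidation through many stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In systems consolidation, a memory acquired at one site is taught to another. Alemi, Aksay and Goldman showed that a linear two-site model is stable if the ratio of late to early learning rates is at most $1-\mu$, where $\mu$ bounds the relative perturbation of the teaching signal. Here we ask how far such a guarantee extends when their rule is repeated along a chain of $n$ sites, with every teaching signal perturbed. However the rates are chosen, stability forces the fastest and slowest to differ by a factor of at least $e^{-3/2}\alpha_*^{-(n-2)}$, where $\mu=\vartheta_4(\alpha_*^2)/\vartheta_3(\alpha_*^2)$. For small $\mu$, the required slowdown per site is therefore about $\pi^2/[8\ln(1/\mu)]$, far larger than $\mu$. For constant perturbations and all sufficiently small $\mu$, the ratio $\alpha_*$ is exactly optimal as $n\to\infty$. For time-varying perturbations and arbitrary vector inputs, we construct Lyapunov functions that attain the constant $\pi^2/8$ as $\mu\to0$. We trace this constant to a sum rule that fixes the total resonance of every stable chain.

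## I. INTRODUCTION

Many memories are first stored in a rapidly learning brain area and later transferred to a slower one. In cerebellar learning, the early site receives the behavioral error, and the late site learns from the output of the early site [1,2]. Theories of memory capacity suggest repeating such transfers through many stages with geometrically decreasing rates [3,4]. Each added stage, however, learns from a signal one step further removed from the error.

Alemi, Aksay and Goldman [1] studied the resulting risk of instability for two sites. Their Lyapunov function guarantees stability when the ratio $\alpha$ of late to early learning rates satisfies $\alpha\le1-\mu$. This condition is only sufficient, and no constant change in the gain of the teaching signal that keeps it positive can destabilize two sites. It is therefore natural to ask whether stability truly forces a hierarchy of time scales in longer chains, and how steep that hierarchy must be.

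Classical results leave a wide gap, even for constant perturbations. Write $\eta_k$ for the rate of site $k$. The Routh–Hurwitz conditions require $\eta_{k+2}<\eta_k$, whereas the best sufficient condition of this form is $\eta_{k+2}<0.4655\,\eta_k$ [5,6]. These place the optimal ratio per site between about $0.68\sqrt{(1-\mu)/(1+\mu)}$ and $\sqrt{(1-\mu)/(1+\mu)}$. For small $\mu$, the necessary slowdown could thus be anything from $\mu$ to about one third.

We show that, as $\mu\to0$, the optimal slowdown per site in a long chain is asymptotic to $\pi^2/[8\ln(1/\mu)]$, for both constant and time-varying perturbations. For sufficiently small constant perturbations we find it exactly. The lower bound holds for every $\mu$ and every choice of rates. It is proved by exhibiting growing solutions, so no better Lyapunov function can evade it.

## II. RESULTS

### A. Chain model for systems consolidation

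Consider $n\ge2$ sites with weights $\mathbf w_k\in\mathbb R^N$ and a common input $\mathbf r(t)$. The output is $(\mathbf w_1+\dots+\mathbf w_n)^\top\mathbf r$ and the desired output is $\mathbf w^{*\top}\mathbf r$. Consolidation should move the whole memory to the last site. We therefore put $\widetilde{\mathbf w}_k=\mathbf w_k$ for $k<n$, $\widetilde{\mathbf w}_n=\mathbf w_n-\mathbf w^*$, and

$$y_k=\widetilde{\mathbf w}_k^\top\mathbf r,\qquad y=(y_1,\dots,y_n),\qquad y_0=-(y_1+\dots+y_n).$$

Thus $-y_0$ is the tracking error. The first site learns from the error, and each later site learns from its predecessor:

$$\dot{\mathbf w}_k=\eta_k\,[1+\delta_k(t)]\,y_{k-1}\,\mathbf r,\qquad |\delta_k(t)|\le\mu,\qquad k=1,\dots,n. \tag{1}$$

Here $\eta_k>0$, $0<\mu<1$, and $\mathbf r$ and $\delta_k$ are piecewise continuous. The toy model of Ref. [1] is the case $n=2$, $N=1$, $\delta_2=0$. We apply its signal-dependent perturbation to every teaching signal.

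We use two notions of stability.

- A chain **tolerates mistuning** $\mu$ if, for $N=1$ and $r\equiv1$, no constant $\delta\in[-\mu,\mu]^n$ produces an exponentially growing solution.
- A chain is **robustly stable** at level $\mu$ if there is a $C$ such that $|\widetilde{\mathbf w}(t)|^2+\int_0^t|y|^2\le C|\widetilde{\mathbf w}(0)|^2$ for all $t$, $N$, inputs and perturbations.

The second notion implies the first. It holds whenever a positive definite form $L=\sum X_{kl}\widetilde{\mathbf w}_k^\top\widetilde{\mathbf w}_l$ satisfies $\dot L\le-c|y|^2$ with a fixed $c>0$.

We measure slowness by the **spread** $R=\eta_{\max}/\eta_{\min}$. For decreasing rates, $R^{-1/(n-1)}$ is the geometric mean of the successive ratios. Let $R_n^{\rm const}(\mu)\le R_n^{\rm var}(\mu)$ be the infimal spreads under the two notions of stability.

For $r\equiv1$ and $\delta=0$, the characteristic polynomial is

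$$p(s)=s^nP(s),\qquad P(s)=\sum_{k=0}^na_ks^{-k},\qquad a_0=1,\quad a_k=\eta_1\cdots\eta_k. \tag{2}$$

Constant mistuning replaces $\eta_k$ by $\eta_k(1+\delta_k)$, giving $p_\delta$ and $P_\delta$. A polynomial is *Hurwitz* if all its roots have negative real part.

A large spread forces slow consolidation. Suppose $p$ is Hurwitz and its slowest mode has decay time $T$. Then $p$ has nonnegative coefficients in powers of $s+1/T$. Since $\binom j{l+1}\le n\binom jl$ for $j\le n$, expanding gives $a_{k-1}\le nTa_k$. Hence

$$\eta_{\max}T\ge R/n. \tag{3}$$

### B. Stability of widely separated stages

We first extend the Lyapunov function of Ref. [1] to any depth.

**Result 1.** *If all ratios $\eta_{k+1}/\eta_k$ equal some $\alpha\le(1-\mu)/[4(1+\mu)]$, the chain is robustly stable at level $\mu$.*

Let $\mathbf V_k=\sum_{j\ge k}\widetilde{\mathbf w}_j$ and $L=\frac12\sum_{k=1}^n|\mathbf V_k|^2$. With $z_k=\mathbf V_k^\top\mathbf r$ and $z_0=0$,

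$$\dot L=\sum_j\eta_j(1+\delta_j)(z_{j-1}-z_j)\sum_{k\le j}z_k.$$

Put $\beta=\sqrt\alpha$ and $x_j=\sqrt{\eta_j}\,z_j$, with $x_j=0$ for $j\le0$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\dot L&=\sum_j(1+\delta_j)\Big[-x_j^2+\beta^2x_{j-1}^2+(\beta x_{j-1}-x_j)\sum_{d\ge2}\beta^dx_{j-d}\Big]\\&\le-\Big[1-\mu-(1+\mu)\frac{2\alpha}{1-\beta}\Big]|x|^2 .\end{aligned}$$

The last bracket is positive because $\beta<1/2$. Finally, $x$ is an invertible linear function of $y$. ∎

This argument costs a factor of at least four per site, however small $\mu$ is. We next find how much of that cost is unavoidable.

### C. Speed limit for the chain model

#### 1. Theory

For $h>0$, put $\epsilon=e^{-\pi^2/(8h)}$ and define

$$\Theta(h)=\prod_{d=1,3,5,\dots}\tanh^2(dh)=\frac{\sum_{l\in\mathbb Z}(-1)^le^{-2hl^2}}{\sum_{l\in\mathbb Z}e^{-2hl^2}}=\frac{2(\epsilon+\epsilon^9+\epsilon^{25}+\cdots)}{1+2\epsilon^4+2\epsilon^{16}+\cdots}. \tag{4}$$

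The equalities follow from the triple product and Poisson summation (Appendix B). The middle expression is $\vartheta_4/\vartheta_3$ at nome $e^{-2h}$. The function $\Theta$ increases from 0 to 1, and termwise comparison gives $\Theta\le2\epsilon$. Define $h_*$ by $\Theta(h_*)=\mu$, and put $\alpha_*=e^{-h_*}$.

**Result 2.** *For all $n\ge2$ and $0<\mu<1$, every chain that tolerates mistuning $\mu$ satisfies*

$$\ln R\ \ge\ (n-2)h_*-\frac32\ \ge\ \frac{\pi^2(n-2)}{8\ln(2/\mu)}-\frac32. \tag{5}$$

The second inequality is $\Theta\le2\epsilon$. For the first we may assume $n\ge3$.

Note that $p_\delta$ is Hurwitz whenever $\max|\delta_k|<\mu$. Otherwise it would have an imaginary root. For small $\sigma>0$, the polynomial $p_\delta(s-\sigma)$ would then have an unstable root, while its coefficient ratios would still lie in the allowed intervals.

*Step 1: each resonant frequency yields a critical mistuning.* Let $M=n-1$. The Hermite–Biehler theorem gives $\omega_1>\dots>\omega_M>0$ such that

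$$E(z):=\sum_la_{2l}z^l=\prod_{j\text{ odd}}(1+\omega_j^2z),\qquad O(z):=\sum_la_{2l+1}z^l=a_1\prod_{j\text{ even}}(1+\omega_j^2z). \tag{6}$$

Fix an even $j$. Put $z=\omega_j^{-2}$, $b=E(-z)/E(z)\in(-1,1)$ and $c=\sqrt{1-b^2}$. Choose the period-four mistuning

$$\delta=(b,\,b,\,-b,\,-b,\,b,\,b,\dots).$$

This multiplies $a_k$ by $c^k\theta_k$, where

$$\theta_{2l}=\frac{1-(-1)^lb}{1-b},\qquad\theta_{2l+1}=\frac{1+b}{c}.$$

Therefore

$$P_\delta(ic\omega_j)=\frac{E(-z)-bE(z)}{1-b}+\frac{1+b}{ic\omega_j}\,O(-z)=0.$$

For odd $j$, take $b=O(-z)/O(z)$ and the period-four pattern $\delta=(-b,b,b,-b,\dots)$. Now $\theta_{2l}=1$ and $\theta_{2l+1}=[1-(-1)^lb]/c$, so again $P_\delta(ic\omega_j)=0$.

In both cases $p_\delta$ is not Hurwitz, so $|b|\ge\mu$. Write $v_j=\ln\omega_j$ and $K(v)=\ln\coth v$. By Eq. (6), this inequality reads

$$\sum_{l:\ l-j\text{ odd}}K(|v_l-v_j|)\le\ln(1/\mu),\qquad j=1,\dots,M. \tag{7}$$

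*Step 2: the frequencies lie in a short interval.* Comparing coefficients in Eq. (6) gives $\omega_1^2\le a_2=\eta_1\eta_2$ and $\omega_M^{-2}\le a_{n-2}/a_n=1/(\eta_{n-1}\eta_n)$. Thus

$$D:=v_1-v_M\le\ln R.$$

*Step 3: the frequencies cannot be packed tightly.* Write $h=h_*$, and let $d$ range over the positive odd integers. Then $\ln(1/\mu)=2\sum_dK(dh)$. Summing Eq. (7) over $j$ gives

$$\sum_d\Sigma_d\le M\sum_dK(dh),\qquad\Sigma_d=\sum_{j=1}^{M-d}K(v_j-v_{j+d}). \tag{8}$$

The function $K$ is convex, with $\kappa(v):=-K'(v)=2/\sinh2v$. Also $\sum_j(v_j-v_{j+d})\le dD$, since each neighboring gap is counted at most $d$ times. Bounding $K$ below by its tangent at $dh$ gives

$$\Sigma_d\ge(M-d)K(dh)-d\,\kappa(dh)\,[D-(M-d)h].$$

This also holds for $d\ge M$, where the left side is zero and the right side is nonpositive.

With $x=e^{-2v}$ we have $K(v)=2\operatorname{artanh}x\le2x/(1-x^2)=\kappa(v)/2$. Substituting into Eq. (8) therefore yields

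$$D\ge Mh-\frac12-h\,\frac{\sum_dd^2\kappa(dh)}{\sum_dd\,\kappa(dh)}. \tag{9}$$

To bound the last ratio, expand $\kappa(dh)=4\sum_{l=1,3,\dots}e^{-2ldh}$. For each $x=e^{-2lh}$, logarithmic differentiation of $\sum_ddx^d=x(1+x^2)/(1-x^2)^2$ gives

$$\frac{\sum_dd^2x^d}{\sum_ddx^d}=1+\frac{2x^2}{1+x^2}+\frac{4x^2}{1-x^2}\le1+\frac4{\sinh4lh}\le1+\frac1h.$$

The ratio in Eq. (9) is a weighted average of these ratios. Hence $D\ge(M-1)h-3/2$. ∎

Thus the mean ratio of successive rates in a long stable chain cannot exceed $\alpha_*$. Better precision relaxes this limit only slowly:

| Perturbation $\mu$ | 0.5 | 0.1 | 0.01 | $10^{-6}$ |
|---|---|---|---|---|
| Classical limit $\sqrt{(1-\mu)/(1+\mu)}$ | 0.577 | 0.905 | 0.990 | 0.999999 |
| Limit $\alpha_*$ | 0.409 | 0.662 | 0.792 | 0.918 |

By Eqs. (3) and (5), consolidation in a time $\eta_{\max}T$ polynomial in $n$ requires $\mu\le\exp(-cn/\ln n)$ for some $c>0$ and all large $n$.

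#### 2. Intuition for instability

Reference [1] explains instability through the resonance of a damped oscillator. In a chain, the total amount of resonance is fixed.

Take $r\equiv1$ and $\delta=0$, and let the target $w^*$ oscillate with unit amplitude at frequency $\omega$. The steady amplitudes of the error ($k=0$) and of the weights ($k\ge1$) are $a_k\omega^{-k}/|P(i\omega)|$. Their sum is the amplification

$$\mathcal A(\omega)=\frac{p(\omega)}{|p(i\omega)|}\ge1.$$

**Result 3.** *Whenever $p$ is Hurwitz,*

$$\int_0^\infty\ln\mathcal A(\omega)\,\frac{d\omega}\omega=\frac{\pi^2n}8,\qquad\text{and}\qquad\ln R\cdot\ln\max_\omega\mathcal A\ge\frac{\pi^2(n-4)}8. \tag{10}$$

For $|\psi|<\pi$, let

$$H(\psi)=\int_0^\infty\ln\frac{x+1}{|x+e^{i\psi}|}\,\frac{dx}x.$$

Then $H'(\psi)=\int_0^\infty\sin\psi\,(x^2+2x\cos\psi+1)^{-1}dx=\psi$, so $H(\psi)=\psi^2/2$. A root $-\lambda e^{i\phi}$ of $p$, with $\lambda>0$ and $|\phi|<\pi/2$, contributes

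$$H(\phi-\pi/2)-H(\phi)=\frac{\pi^2}8-\frac{\pi\phi}2$$

to the integral. The angles of conjugate roots cancel, which proves the identity.

For $x=\eta_{\max}/\omega<1$ we have $P(\omega)\le1/(1-x)$. The series for $\operatorname{Re}P(i\omega)$ alternates with decreasing terms, so it is at least $1-x^2$. Frequencies above $\eta_{\max}$ therefore contribute at most

$$-\int_0^1\ln[(1-x)(1-x^2)]\,\frac{dx}x=\frac{\pi^2}4.$$

Reading the coefficients backward gives the same bound below $\eta_{\min}$. The remaining band has logarithmic width $\ln R$. ∎

Each site adds exactly $\pi^2/8$ of resonance, and the rates only decide where it lies. If it is packed into a narrow band, the sites carry large signals that nearly cancel in the output. This suggests that stability fails once the amplification reaches order $1/\mu$, in agreement with Eq. (5).

#### 3. Random mistuning

In a long chain, the mistuning need not be specially chosen.

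**Result 4.** *Fix $\mu$ and $0<h<h_*$. Let the rates be nonincreasing, with $\ln R\le hn$. Let the $\delta_k$ be constant in time, independent and uniform on $[-\mu,\mu]$. Then $p_\delta$ has a root with positive real part with probability at least $1-Ce^{-cn}$, where $C,c>0$ depend only on $\mu$ and $h$.*

By the Gauss–Lucas theorem, differentiation preserves the property of having all roots in the closed left half-plane. Reversing the coefficients also preserves it.

Consider a block of sites $k_0+1,\dots,k_0+\ell$. Differentiate $p_\delta$ a total of $n-k_0-\ell$ times, reverse, differentiate $k_0$ times, and reverse again. Up to a constant factor, the result is the polynomial of an $\ell$-site chain with mistunings $\delta_{k_0+j}$ and rates

$$\eta_{k_0+j}\cdot\frac{k_0+j}{j}\cdot\frac{\ell-j+1}{n-k_0-j+1},\qquad j=1,\dots,\ell.$$

If this derived chain has an unstable root, so does the full chain. Each of the two fractions varies by a factor of at most $\ell$, so the derived spread is at most $\ell^2$ times the spread of the block.

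Fix $h'\in(h,h_*)$, and choose $\ell$ so large that $\ell^2e^{h'\ell}<e^{(\ell-2)h_*-3/2}$. Divide the chain into consecutive blocks of length $\ell$. At least $(1-h/h')n/\ell-1$ of them have spread at most $e^{h'\ell}$.

By Result 2, every $\ell$-site chain of spread at most $\ell^2e^{h'\ell}$ is unstable on a nonempty relatively open set of mistunings. The probability of this set is positive and, by Fatou's lemma, lower semicontinuous in the rates. After normalizing the largest rate to one, these chains form a compact set, so the probability has a positive lower bound. Independence of the blocks completes the proof. ∎

### D. Lyapunov function theory near the speed limit

The sum rule suggests spreading the resonance evenly over logarithmic frequency. For $q=e^{-h}$, we therefore choose $p(s)=\prod_{j=0}^{n-1}(s+q^j)$. By the $q$-binomial theorem, the rates and their spread satisfy

$$\eta_k=q^{k-1}\,\frac{1-q^{n-k+1}}{1-q^k},\qquad\eta_{k+1}\le q\,\eta_k,\qquad R\le\frac{e^{h(n-1)}}{(1-q)^2}. \tag{11}$$

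**Result 5.** *For every $n\ge2$ and $h>0$, the chain (11) is robustly stable at level $\mu$, with a quadratic Lyapunov function, provided that*

$$\mu<2^{-1/2}\tanh(h/4)\,e^{-\pi^2/(8h)}. \tag{12}$$

We first bound the amplification. Here $\ln\mathcal A(\omega)=\sum_jf(\ln\omega+jh)$, where $f(v)=\frac12\ln(1+\operatorname{sech}v)$. The function $f$ is unimodal, so the sum is at most $\max f+h^{-1}\int f$. Equation (10) for a single root gives $\int f=\pi^2/8$. Thus

$$\mathcal A(\omega)\le\sqrt2\,e^{\pi^2/(8h)}. \tag{13}$$

Next, regard the perturbations as external inputs to the scalar system $\dot y_k=\eta_k(y_{k-1}+u_{k-1})$. Put $t_k=a_ks^{-k}$. Then $y_k=t_ky_0+\sum_{j<k}(t_k/t_j)u_j$. Using $\sum_{k=0}^ny_k=0$, the transfer function from $u_j$ to $y_k$, for $0\le j,k<n$, is

$$G_{kj}=\frac{t_k}{t_jP}\sum_{l\le j}t_l\quad(k>j),\qquad G_{kj}=-\frac{t_k}{t_jP}\sum_{l>j}t_l\quad(k\le j). \tag{14}$$

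Let $s=i\omega$ and $\tau_k=|t_k|$, so that $\tau_k/\tau_{k-1}=\eta_k/\omega$.

- If $k>j$ and $0\le b\le j$, monotonicity of the rates gives $\tau_k\tau_{j-b}/\tau_j\le\tau_{k-b}$. Hence $|G_{kj}|\le\mathcal A$.
- If $k\le j$ and $1\le b\le n-j$, Eq. (11) gives $\tau_k\tau_{j+b}/\tau_j\le q^{j-k}\tau_{k+b}$. Hence $|G_{kj}|\le q^{j-k}\mathcal A$.

Rescale to $\hat u_j=q^{j/2}u_j$ and $\hat y_k=q^{k/2}y_k$. The rescaled transfer matrix has entries of modulus at most $\mathcal A\,q^{|k-j|/2}$. Its absolute row and column sums, and hence its operator norm, are at most $\mathcal A\coth(h/4)$. By Eqs. (12) and (13), the supremum of this norm is less than $1/\mu$.

Write the scalar system as $\dot y=Ay+B\hat u$. The bounded real lemma provides $X\succ0$ and $c>0$ such that

$$2y^\top X(Ay+B\hat u)\le|\hat u|^2-\mu^2|\hat y|^2-c|y|^2.$$

In the full model (1), $u_j=\delta_{j+1}y_j$, so $|\hat u|\le\mu|\hat y|$. Moreover, $\dot{\mathbf w}_k=(Ay+B\hat u)_k\,\mathbf r$. Therefore $L=\sum X_{kl}\widetilde{\mathbf w}_k^\top\widetilde{\mathbf w}_l$ satisfies

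$$\dot L=2y^\top X(Ay+B\hat u)\le-c|y|^2$$

for every input. ∎

Let $\Lambda=\ln(1/\mu)$. For small $\mu$, the choice $h=\pi^2/[8(\Lambda-2\ln\Lambda)]$ satisfies Eq. (12). Results 2 and 5 then show that, as $\mu\to0$ and uniformly in $n$,

$$\ln R_n^{\rm var}(\mu)=\frac{\pi^2n}{8\Lambda}\Big[1+O\Big(\frac{\ln\Lambda}\Lambda\Big)\Big]+O(\ln\Lambda). \tag{15}$$

The same formula holds for $R_n^{\rm const}$. For constant mistuning, the theta function gives the exact answer.

**Result 6.** *There is a $\mu_0>0$ such that, for every $0<\mu\le\mu_0$,*

$$\lim_{n\to\infty}R_n^{\rm const}(\mu)^{-1/n}=\alpha_*,\qquad\text{where}\quad\mu=\frac{1-2\alpha_*^2+2\alpha_*^8-\cdots}{1+2\alpha_*^2+2\alpha_*^8+\cdots}. \tag{16}$$

*The limit is approached by chains with decreasing rates.*

The proof is in Appendix A. By Result 4, in this range $\alpha_*$ is also the threshold for uniformly random mistuning of chains with decreasing rates.

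### E. Tuning a neural integrator through a chain

The input may be generated by the circuit itself, as in the oculomotor integrator of Ref. [1]. Consider a single integrating mode with velocity command $I(t)$,

$$\dot r=-(w_1+\dots+w_n-w^*)\,r+I(t).$$

The slip is $\dot r-I=y_0$, and the weights obey Eq. (1). Results 1 and 5 do not require $r$ to be bounded. Under their conditions, the weights stay bounded and the slip is square integrable.

Conversely, take $I=0$, constant $\delta$, and a tuned equilibrium with $r=r_0\ne0$. The Jacobian is block triangular, and its eigenvalues include $r_0^2$ times the roots of $p_\delta$. If Eq. (5) fails, some constant mistuning therefore makes every such equilibrium unstable.

## III. DISCUSSION

The guarantee of Ref. [1] extends to any number of stages, but for small $\mu$ its ratio $1-\mu$ must be replaced by a mean ratio of about $1-\pi^2/[8\ln(1/\mu)]$. Earlier multistage models use geometric time scales to improve memory capacity [3,4]. In the chain studied here, stability alone forces an exponential range of time scales.

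Two features of the model are essential to this conclusion. The first is that the relayed teaching signals are perturbed. If only $\delta_1$ is nonzero, choose $p=(s+1)^n$, for which $R=n^2$. Only $G_{00}=1/P-1$ then matters, and $|G_{00}(i\omega)|\le2$. The argument of Section II D gives robust stability for all $\mu<1/2$.

The second is that sites do not erase their own contents. Set all rates to one, and add $-y_k\mathbf r$ to Eq. (1) for $k<n$. The characteristic polynomial becomes $(s+1)^n$, and

$$G_{kj}=\mathbf 1_{k>j}(s+1)^{j-k}-(s+1)^{-k-1}.$$

Hence $\|G(i\omega)\|\le2n$, and the modified chain is robustly stable for $\mu<1/(2n)$ with no spread at all. At $\mu=1/(3n)$, the original rule requires $\ln R$ of order at least $n/\ln n$.

Several of our tools have classical origins. Period-four extremal patterns appear in Kharitonov's theorem [7], and the normalized even and odd parts in Step 1 are those of the Tsypkin–Polyak criterion [8]. Those results test a given family of polynomials, whereas Eq. (5) constrains every nominal design. The products in Step 1 are of Zolotarev type, and Step 3 adapts the standard convexity argument for equal spacing of repelling particles [9]. The sum rule resembles Bode's sensitivity integral, and integration of logarithmic potentials along rays is also used in work on Obrechkoff's inequality [10]. Exponential growth of the coefficients of Hurwitz polynomials is studied in Ref. [11]. We are not aware of earlier versions of the trade-offs (5), (15) and (16).

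Two gaps remain. We have not computed $\mu_0$, so the tabulated values of $\alpha_*$ are proved only as upper limits on the mean ratio. For time-varying perturbations, we have found the limit only to leading order as $\mu\to0$.

## APPENDIX A: METHODS

This appendix proves Result 6. Put $m=\operatorname{artanh}\mu$, and call a positive sequence $\theta$ *admissible* if $|\ln(\theta_k/\theta_{k-1})|\le m$ for all $k$. Since $1\pm\mu=\sqrt{1-\mu^2}\,e^{\pm m}$, a constant mistuning multiplies $a_k$ by an admissible $\theta_k$, up to a rescaling of time.

### 1. The infinite geometric chain

Define

$$S(h,x,\theta)=\sum_{k\in\mathbb Z}i^kg_k\theta_k,\qquad g_k=\sqrt{h/2\pi}\;e^{-h(k-x)^2/2}.$$

**Lemma.** *There is an $h_0\in(0,3)$ such that $S\ne0$ whenever $h\le h_0$, $\mu<\Theta(h)$, $x$ is real and $\theta$ is admissible.*

By shifting and reflecting the index and rescaling $\theta$, assume $0\le x\le1/2$ and $\theta_0=1$. Below, $o(1)$ refers to $h\to0$ and is uniform in all other variables. With $\epsilon=e^{-\pi^2/(8h)}$, Eq. (4) gives $m\le(2+o(1))\epsilon$. Poisson summation gives

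$$S_0:=S(h,x,1)=\sum_{d\equiv1\,(4)}\epsilon^{d^2}e^{i\pi dx/2},\qquad E_0:=\sum_{k\text{ even}}g_k=\frac12\sum_{d\text{ even}}\epsilon^{d^2}e^{i\pi dx/2}, \tag{A1}$$

where $d$ takes both signs.

For $j\ge1$, use the coordinates $\sigma_{\pm j}=\ln(\theta_{\pm j}/\theta_{\pm(j-1)})\in[-m,m]$. Then

$$\frac{\partial S}{\partial\sigma_{\pm j}}=(\pm i)^jU_{\pm j}+(\pm i)^{j+1}U_{\pm(j+1)},\qquad U_{\pm j}=\sum_{l\ge0}(-1)^lg_{\pm(j+2l)}\theta_{\pm(j+2l)}. \tag{A2}$$

We first estimate these tails. We have $g_{\pm(j+2l)}/g_{\pm j}=\rho^le^{-2hl^2}$ with $\rho=e^{-2h(j\mp x)}<1$. If $Z$ is a standard normal variable, then

$$\sum_{l\ge0}(-\rho)^le^{-2hl^2}=\mathbb E\,\operatorname{Re}\frac1{1+\rho e^{2i\sqrt hZ}}\ge\frac12.$$

Write $U^0$ for the tails at $\theta\equiv1$. Since $U^0_{\pm j}=g_{\pm j}-U^0_{\pm(j+2)}$, we obtain

$$\tfrac12g_{\pm j}\le U^0_{\pm j}\le g_{\pm j}-\tfrac12g_{\pm(j+2)}.$$

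For admissible $\theta$ and $k\ne0$,

$$|U_k-\theta_kU_k^0|\le\theta_kg_k\sum_{l\ge0}e^{-2hl^2}(e^{2ml}-1)=o(1)\,\theta_kg_k.$$

Also $\max g_k=o(1)$, $\sum g_k=1+o(1)$ and $\sum g_k(e^{m|k|}-1)=o(1)$. Consequently, for small $h$,

$$\frac13\le\frac{U_k}{\theta_kg_k}\le2,\qquad\sum_{k\ne0}\Big|U_k-\frac{g_k}2\Big|=o(1). \tag{A3}$$

Put $x_0=e^{-3}/14$. We treat two ranges of $x$.

*Case 1: $x_0\le x\le1/2$.* Let $F=\operatorname{Re}S+\operatorname{Im}S$. By Eq. (A2), on each side of zero the derivatives of $F$ are, up to sign, alternately sums and differences of two neighboring tails. By Eq. (A3), the sums total at most $1/2+o(1)$, and the absolute differences total $o(1)$. Integrating along the segment from $\sigma=0$ gives

$$F\ge\operatorname{Re}S_0+\operatorname{Im}S_0-m\big(\tfrac12+o(1)\big)\ge\epsilon\Big[\cos\frac{\pi x}2+\sin\frac{\pi x}2-1-o(1)\Big]>0.$$

*Case 2: $0\le x\le x_0$.* Let $F=\operatorname{Re}S+2x\operatorname{Im}S$ and $J=h^{-1}\ln[1/(14x)]\ge3/h$. For $j\le J$, the two tails in Eq. (A2) differ by a factor of at most

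$$6e^{m+h(j+1)}\le7e^{hj}\le\frac1{2x}.$$

The real term therefore determines the sign. The derivative $\partial F/\partial\sigma_{\pm j}$ is nonpositive for $j\equiv1,2$ and nonnegative for $j\equiv3,0\pmod4$.

Move these coordinates to $+m$ and $-m$, respectively. This does not increase $F$. On $|k|\le J$, it makes $\theta$ equal to the period-four sequence $\theta^*$ with $(\theta_0^*,\dots,\theta_3^*)=(1,e^m,e^{2m},e^m)$.

For small $h$ and $|k|>J$, we have $h(k-x)^2/2-m|k|\ge hk^2/3$. Also $hJ^2/3\ge3/(2h)+J/2$. Hence

$$F(\theta^*)-F(\theta)\le\sum_{|k|>J}g_ke^{m|k|}\le e^{-hJ^2/3}\le\epsilon\,(14x)^{1/(2h)}=o(1)\,\epsilon x^2. \tag{A4}$$

If $x=0$, all coordinates can be moved, and dominated convergence gives $F(\theta^*)\le F(\theta)$.

Finally, direct substitution gives

$$e^{-m}F(\theta^*)=\cosh m\,(\operatorname{Re}S_0-\mu E_0)+2x\operatorname{Im}S_0.$$

The function $\operatorname{Re}S_0-\Theta(h)E_0$ is even in $x$ and vanishes at $x=0$ by Eq. (4). By Eq. (A1), its second derivative has modulus at most $(\pi^2/4+o(1))\epsilon$, and $\operatorname{Im}S_0\ge(1-o(1))\epsilon x$. Since $\mu<\Theta(h)$ and $E_0>0$,

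$$e^{-m}F(\theta^*)>\big(2-\pi^2/8-o(1)\big)\,\epsilon x^2.$$

Together with Eq. (A4), this gives $F(\theta)>0$. ∎

### 2. Finite chains

By the triple product, $S(h,x,1)$ never vanishes for real $x$. With the normalization above, $|S-S_0|\le\sum g_k(e^{m|k|}-1)$. Compactness therefore gives a $\mu_0\in(0,1/2]$ such that $S\ne0$ for $h\in[h_0,3]$ and $\mu\le\mu_0$.

Fix $\mu\le\mu_0$. Then $h_*<3$, and together with the lemma we have

$$S(h',x,\theta)\ne0\quad\text{for all }h'\in(h_*,3],\ \text{real }x\text{ and admissible }\theta. \tag{A5}$$

Given $h\in(h_*,3)$, choose rates whose ratios steepen slowly toward the two ends:

$$\ln\frac{\eta_k}{\eta_{k+1}}=\max\Big\{h,\ 3-\frac{\min(k,n-k)}{\sqrt n}\Big\},\qquad1\le k<n. \tag{A6}$$

Then $\ln R\le hn+9\sqrt n$. We claim that, for large $n$, every allowed $p_\delta$ is Hurwitz.

Suppose this fails for infinitely many $n$. Keeping $\delta$ fixed, raise the parameter $h$ in Eq. (A6) continuously to 3. The final chain is stable by Result 1, because $e^{-3}<1/12$. Some chain along this path therefore has a nonzero imaginary root. This gives

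$$\sum_{k=0}^ni^k\tau_k\theta_k=0,\qquad\tau_k=a_k\omega^{-k},$$

for some $\omega>0$ and admissible $\theta$. The second differences of $\ln\tau_k$ lie in $[-3,-h]$ and change by at most $n^{-1/2}$ per step.

Move the index of the largest $\tau_k$ to zero, normalize $\tau_0=\theta_0=1$, and set terms beyond the ends to zero. Then

$$\tau_k\theta_k\le e^{-h|k|(|k|-1)/2+m|k|}.$$

Along a subsequence every term converges, and by dominated convergence the limiting sum is zero. Passing to a further subsequence, one of two cases holds.

- *The distance from the maximum to both ends tends to infinity.* The limit of $\ln\tau_k$ is finite and has constant second difference $-h'$, with $h'\in[h,3]$. The limiting sum is then a positive multiple of some $S(h',x,\theta)$, contradicting Eq. (A5).
- *The distance to one end stays bounded.* The second differences tend to $-3$. Since $e^{2m}\le3$, the limiting terms satisfy $\tau_{\pm2l}\theta_{\pm2l}\le(3e^{-3})^l$. The real part of the sum is at least $1-2\sum_{l\ge1}(3e^{-3})^l>0$, again a contradiction.

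Thus $\limsup_n n^{-1}\ln R_n^{\rm const}\le h$ for every $h>h_*$. Result 2 supplies the matching lower bound. ∎

## APPENDIX B: STABILITY THEOREMS AND IDENTITIES

We use the following standard results.

**Hermite–Biehler theorem** [12]. If the real polynomial $\sum_{k=0}^na_ks^{n-k}$ with $a_0=1$ is Hurwitz, then the factorizations (6) hold for some $\omega_1>\dots>\omega_{n-1}>0$.

**Gauss–Lucas theorem.** The roots of the derivative of a nonconstant polynomial lie in the convex hull of the roots of that polynomial.

**Bounded real lemma** [13]. Let $A,B,C$ be real matrices, with all eigenvalues of $A$ in the open left half-plane. If $\sup_\omega\|C(i\omega-A)^{-1}B\|<1/\mu$, then there are $X\succ0$ and $c>0$ such that, for all real $y$ and $u$,

$$2y^\top X(Ay+Bu)\le|u|^2-\mu^2|Cy|^2-c|y|^2.$$

**Jacobi triple product.** For $0<Q<1$ and $z\ne0$,

$$\sum_{k\in\mathbb Z}Q^{k^2}z^k=\prod_{l\ge1}(1-Q^{2l})(1+Q^{2l-1}z)(1+Q^{2l-1}/z).$$

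**Poisson summation for a Gaussian.** For $h>0$ and real $x,\beta$,

$$\sqrt{h/2\pi}\sum_{k\in\mathbb Z}e^{-h(k-x)^2/2+i\beta k}=\sum_{l\in\mathbb Z}e^{-(\beta+2\pi l)^2/(2h)+i(\beta+2\pi l)x}.$$
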